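# Strategies for Safe Structured Bandits with Nearly Minimal Risk on Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe bandit charges the learner in every round for the reward it forgoes and for the amount by which its action exceeds a risk threshold. The least risk needed to learn a given model is understood for finitely many unrelated arms. We characterise it for arbitrary model classes, at every finite horizon, when an adversary decides which actions are available alongside a placebo.

Fix a budget $B$ for lost reward, no smaller than the usual unconstrained regret bound. We give one sampling strategy that loses at most $14B$. Under every model at once, its risk is within a factor $O(L\log^2T)$ and an additive constant of the least worst-case risk of any strategy that meets the budget, even one designed for that model. Here $L$ is the log-size of the class. The same strategy has this property for the number of unsafe plays. The factor involves neither the number of actions nor a safety margin, and up to logarithms it cannot be improved.

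The optimal risk is described by an explicit eluder-type quantity, which also characterises the minimax regret of each class. For $K$-armed problems with no assumption on availability, we show that a uniformly safest strategy still exists, up to factors polynomial in $K$ and $L$ and a necessary additive $\sqrt T$.

## 1 Introduction

Chen, Gangrade and Saligrama (2022) study bandits in which an action $z$ has a mean reward $\mu(z)$ and a mean risk $\nu(z)$, and is safe if $\nu(z)\le\alpha$. With $A_t$ the action played and $\mu_t^*$ the best safe reward on offer, their regret is
$$\mathcal R_T=\sum_{t\le T}\max\big(\mu_t^*-\mu(A_t),\ \nu(A_t)-\alpha\big).$$
No round can compensate for another. For unrelated arms, they show that optimism about both reward and risk leads to logarithmically many unsafe plays, and they prove a lower bound of the same order on each instance. This paper asks what replaces these two results when actions are related through an arbitrary model and change from round to round.

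**Personalised Trials.** Suppose an action is a pair of a patient and a treatment. No patient returns, so the trial must generalise through a model of efficacy and toxicity. Giving everyone a placebo would be safe, so the protocol also caps the total benefit forgone by a budget $B$, whichever model is true. Two questions arise.

- *How much harm is unavoidable* when the true model is $M$?
- *Can one protocol achieve this for all $M$ at once?* The safest protocol might depend on $M$, and also on whether we count exposed patients or add up their excess risk.

Our results are as follows.

**A Uniformly Safest Strategy.** We give a doubly optimistic index that depends on the sampling distribution, and we play a fixed point. The strategy is not told how harm is scored. For every model and every score, it is within $O(L\log^2T)$ of the best strategy tailored to that model and score (Theorem 5). The risk functions need no structure beyond the bound $L$ on the size of the class. If rewards are known, the result covers every budget $B\ge1$.

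**A Formula for the Optimal Risk.** The upper and lower bounds (Theorems 1 and 4) use the same quantity, the largest value of a *ladder* of hard-to-refute alternatives. The upper bound is proved by turning any costly run of our strategy into a ladder, and hence into a sequence of rounds that is costly for every competitor.

**Arbitrary Availability.** These results let the adversary withhold actions. We also treat every $K$-armed problem with a finite class, including contextual bandits in which all arms are always offered (Theorem 3).

**Scope.** Proposition 6 shows that the factor $L$ in Theorem 5, and the additive $\sqrt T$ in Theorem 3, are necessary. Throughout, optimality is for each model against the worst sequence of action sets. We do not claim optimality for each i.i.d. context distribution. The bounds are sharp up to polylogarithmic factors when $L$ is polylogarithmic in $T$, and may be loose for nonparametric classes.

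### 1.1 Related Work

**Per-round Constraints.** The formulation and the doubly optimistic principle are taken from Chen et al. (2022). Gangrade et al. (2024) and Gangrade and Saligrama (2025) develop them for linear models. Amani et al. (2019), Pacchiano et al. (2021) and Sridharan and Yoo (2024) instead forbid violations and start from known safe actions.

**General Function Classes.** Slivkins et al. (2023) and Sarkar and Sinha (2026) reduce contextual bandits with aggregate constraints to regression. Pandit et al. (2026) bound regret and violation without cancellation, for randomised actions over $K$ arms under Slater's condition. These are worst-case bounds in terms of $K$ and the regression error. They do not identify the optimal risk of a given class or model.

**Instance Optimality.** Without constraints, Graves and Lai (1997) give the asymptotically optimal regret of each model. Wagenmaker and Foster (2023) give finite-time versions with class-dependent additive terms. Closest to us, Foster et al. (2020) show that a weak form of the eluder dimension of Russo and Van Roy (2013) is necessary for logarithmic regret with adversarial contexts. Our ladders are weighted, one-sided eluder sequences. Repeating contexts in blocks is a standard device in such lower bounds, and the tension between missed and mistaken plays goes back to apple tasting (Helmbold et al., 2000).

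**Methodological Approaches.** Offsetting reward by a Hellinger penalty comes from the decision-estimation coefficient (Foster et al., 2021; see also Foster and Rakhlin, 2020). We use the decoupling inequality of Russo and Van Roy (2016) and Zhang (2022), and standard likelihood confidence sets (Wong and Shen, 1995; Wasserman et al., 2020). The capping step in §4 is inspired by outlier removal (Dunagan and Vempala, 2004).

## 2 Definitions and Setup

A problem consists of a horizon $T\ge2$, a set $\mathcal Z$ of actions, thresholds $\alpha\in[0,1]^J$, a class $\mathcal M$ of models, and a family $\mathcal X$ of nonempty finite subsets of $\mathcal Z$, called *menus*. Contexts are treated as part of the action.

A model $M$ gives each action $z$ a density $M(y|z)$ for an observation. The observation contains a reward in $[0,1]$ and a risk vector in $[0,1]^J$, with means $\mu_M(z)$ and $\nu_M(z)$. These may be dependent, and there may be other feedback. The *safety gap* is
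$$\Gamma_M(z)=\max_j\big(\nu^j_M(z)-\alpha^j\big)_+,$$
and $z$ is *safe* under $M$ if $\Gamma_M(z)=0$. We take all objects to be measurable.

In round $t$, an adversary who sees the history offers a menu $X_t\in\mathcal X$. A *strategy* maps the history and $X_t$ to a law $p_t$ on $X_t$. The learner plays $A_t\sim p_t$ and observes $Y_t\sim M(\cdot|A_t)$. Except in §4 and Proposition 6(b), we assume the following.

**Assumption A.** Every menu contains a placebo $0$, which is safe, has reward $0$, and has the same law under all models. Deleting other actions from a menu leaves a menu.

Let $\mu_t^*$ be the largest mean reward of a safe action in $X_t$, and let $\Delta_t(z)=(\mu^*_t-\mu_M(z))_+$. A *cost* is any $c:\mathcal Z\to[0,1]$ that vanishes on the placebo. The *efficacy regret* and the *total cost* are
$$\mathcal E_T=\sum_{t\le T}\Delta_t(A_t),\qquad \mathcal C_T=\sum_{t\le T}c(A_t).$$
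The choice $c=\Gamma_M$ gives the *risk* $\mathcal S_T$, and $c=\mathbf 1\{\Gamma_M>0\}$ gives the number of unsafe plays. The regret $\mathcal R_T=\sum_t\Delta_t(A_t)\vee\Gamma_M(A_t)$ lies between $\mathcal E_T\vee\mathcal S_T$ and $\mathcal E_T+\mathcal S_T$.

Let $\mathfrak A(B)$ be the set of strategies with $\mathbb E\,\mathcal E_T\le B$ for all models and adversaries. Our benchmark is
$$\mathrm{OPT}(M,c,B)=\inf_{\text{strategies in }\mathfrak A(B)}\ \sup_{\text{adversaries}}\ \mathbb E_M\,\mathcal C_T .$$
The strategy in the infimum may depend on $M$ and $c$.

**Distances.** Write $h_z(M,M')=1-\int\sqrt{M(y|z)M'(y|z)}\,dy$ for the squared Hellinger distance. For nonnegative weights $w$ on actions, put $h_w=\sum_zw(z)h_z$ and $|w|=\sum_zw(z)$. We have
$$h_w(M,M')\le2h_w(M,M'')+2h_w(M'',M').\tag{1}$$
Total variation is at most $\sqrt{2h_z}$, so the same bound holds for differences of mean rewards, mean risks and safety gaps.

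**Size of the Class.** Suppose there are $N$ functions $f(y|z)$ with $1\le\int f(y|z)\,dy\le1+1/T$ for all $z$, such that each model lies pointwise below one of them. Set
$$L=3\log(eNT).$$
A finite class has $N\le|\mathcal M|$. With finitely many outcomes and $k$ bounded Lipschitz parameters, $L=O(k\log T)$.

**Dimension of the Rewards.** Let $d$ be the least number such that
$$\Big(\sum_zq(z)\,|\mu_{M_z}(z)-\mu_M(z)|\Big)^2\le d\sum_zq(z)\,h_q(M_z,M)\tag{2}$$
for all weights $q\ge0$ on a menu and all models $M$ and $(M_z)_z$. Then:

- $d=0$ if rewards are known;
- $d\le2K$ if menus have at most $K$ non-placebo actions;
- $d\le2k$ if mean rewards are linear in $k$ known features.

The last two bounds are checked in §A. We put $B_0=1\vee\sqrt{dLT}$, which is the usual order of regret bounds without constraints.

## 3 Doubly Optimistic Equilibrium Sampling

Ordinary double optimism plays an action whenever some plausible model says it is the best safe choice. In a structured class a new such model can appear in every round. It is enough to test each one at a rate that would expose it, were it true, before much reward is lost. We therefore discount each model by the rate at which it is already being tested.

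Let $\widehat M_t$ be the Bayes predictive density under a uniform prior on the $N$ functions $f$, each normalised to integrate to one. The plausible models are
$$V_t=\Big\{M\in\mathcal M:\ \prod_{s<\tau}M(Y_s|A_s)\ge\frac1T\prod_{s<\tau}\widehat M_s(Y_s|A_s)\ \text{ for all }\tau\le t\Big\}.$$

> **Algorithm 1.** Input: a budget $B\ge1$. Set $\gamma=B/L$. In round $t$:
>
> 1. Let $\Pi_t$ consist of $0$ and the actions of $X_t$ that are safe under some model in $V_t$.
> 2. For a law $p$ on $\Pi_t$, define $U_t(0;p)=9B/T$ and, for $z\ne0$,
> $$U_t(z;p)=\sup\big\{\mu_M(z)-\gamma\,h_p(M,\widehat M_t):\ M\in V_t,\ \Gamma_M(z)=0\big\}.$$
> 3. Find $p_t$ supported on the maximisers of $U_t(\cdot\,;p_t)$, and play $A_t\sim p_t$.

Each index is Lipschitz in $p$, so $p_t$ exists by Kakutani's fixed point theorem. The cost of the algorithm is governed by the following structure.

**Definition.** A *ladder* for $(M,B)$ is a finite sequence of *rungs* $(Z_i,\ell_i,w_i)$, where:

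- $Z_i$ is a nonempty set of non-placebo actions, and $Z_i\cup\{0\}$ is a menu;
- the lengths $\ell_i$ are positive integers with $\sum_i\ell_i\le T$;
- $w_i$ is a positive weight on $Z_i$ with $|w_i|\le\ell_i$;
- every $z\in Z_i$ has a *witness* $M'\in\mathcal M$ with
$$\Gamma_{M'}(z)=0,\qquad \ell_i\,\mu_{M'}(z)\ge8B,\qquad\sum_{j\le i}h_{w_j}(M',M)\le1.\tag{3}$$

The *value* of the ladder is $\sum_i|w_i|\min_{z\in Z_i}c(z)$. We write $\Lambda(M,c,B)$ for the supremum of these values. The empty ladder has value $0$.

Think of $Z_i$ as being offered for $\ell_i$ rounds. The witness says that declining the offer would break the budget, and playing each action as often as its weight prescribes is not enough to refute the witness. The next result is proved in §B.

**Theorem 1.** *For every $B\ge1$, model $M\in\mathcal M$, cost $c$ and adversary, Algorithm 1 satisfies*
$$\mathbb E_M\mathcal E_T\le10B+\frac{dLT}{2B}+3,\qquad \mathbb E_M\mathcal C_T\le2304\,L\lceil\log_2T\rceil^2\,\Lambda(M,c,B)+4.$$

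### 3.1 A Variant with a Scalar Search

We do not claim that the fixed point is easy to compute. For small menus it can be avoided.

**Proposition 2.** *Suppose menus have at most $K$ non-placebo actions. Replace $h_p(M,\widehat M_t)$ in the index of $z$ by $p(z)h_z(M,\widehat M_t)$. Then Theorem 1 holds with $2K$ in place of $d$ and $K\Lambda$ in place of $\Lambda$.*

Each index is now a nonincreasing function of the scalar $p(z)$, so $p_t$ is found by searching for the common index level. If $\mathcal M$ is a convex set of densities, evaluating an index is a convex program.

## 4 Aggregation for Arbitrary Menus

We now drop Assumption A, setting $\mu^*_t=0$ if no offered action is safe. The adversary may be unable to withhold an informative action, so ladders need not describe the optimal risk. A uniformly safest strategy nevertheless exists.

**Theorem 3.** *Let $\mathcal M$ be finite, with $N=|\mathcal M|$, and let $\mathcal X$ be any family of menus of size at most $K$. For every $B\ge1$ with $\mathfrak A(B)\neq\emptyset$, there is a strategy such that for all $M\in\mathcal M$ and all adversaries,*
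$$\mathbb E_M\mathcal E_T\le CK^5L^7B,\qquad\mathbb E_M\mathcal S_T\le CK^5L^7\big(\mathrm{OPT}(M,\Gamma_M,B)+\sqrt T\big),$$
*where $C$ is a universal constant.*

The construction, in §C, runs the strategy tailored to each plausible model on synthetic data from that model. It discards unusual proposals and plays a distribution that dominates the remaining ones up to a factor $K$. Domination ensures that a tailored strategy can give much bad advice only if the real data refute its model. This is an existence result, and we have not optimised the exponents.

## 5 Lower Bounds

Ladders are an obstacle for every strategy. The proofs for this section are in §D.

**Theorem 4.** *Fix $M$, $c$, $B$ and a ladder of value $W$. There is a fixed sequence of menus on which every strategy in $\mathfrak A(B)$ has $\mathbb E_M\mathcal C_T\ge W/264$. Hence $\mathrm{OPT}(M,c,B)\ge\Lambda(M,c,B)/264$.*

Together with Theorem 1, this gives the main result.

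**Theorem 5.** *There is a universal constant $C$ such that the following hold.*

*(a) For every $B\ge B_0$, Algorithm 1 belongs to $\mathfrak A(14B)$. Simultaneously for all models $M$, costs $c$ and adversaries, it satisfies*
$$\mathbb E_M\mathcal C_T\le CL\log^2T\cdot\mathrm{OPT}(M,c,B)+4.$$

*(b) Let $\mathcal R_T^*$ be the minimax value of $\mathbb E\,\mathcal R_T$, and let*
$$\rho_T=\inf_{B\ge B_0}\Big\{B+\sup_{M\in\mathcal M}\Lambda(M,\Gamma_M,B)\Big\}.$$
*Then $(\rho_T-B_0)/265\le\mathcal R_T^*\le CL\log^2T\cdot\rho_T$.*

The next result shows which losses are unavoidable.

**Proposition 6.** *(a) Let $T=Gn\ell$ for positive integers $G,n,\ell$, and let the cost count unsafe plays. There is a class of $(n+1)^G$ models with known rewards such that $\mathrm{OPT}\le T/B$ for every model and every $B\ge1$. Yet every strategy in $\mathfrak A(G\ell/4)$ has expected cost at least $Gn/4$ for some model and sequence of menus.*

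*(b) There is a class of two models with the single menu $\{0,1,2\}$ such that $\mathrm{OPT}(M,\Gamma_M,1)=0$ for both. Yet every strategy in $\mathfrak A(T/4)$ has expected risk at least $\sqrt T/32$ under one of them.*

In (a), take $B=G\ell/56\ge1$. Every strategy in $\mathfrak A(14B)$ is then worse than $\mathrm{OPT}$ on some model by a factor $G/224=\Omega(L/\log T)$. Part (b) shows that Theorem 5(a) fails if actions cannot be withheld, and that Theorem 3 needs its additive term.

## 6 Examples

We evaluate $\Lambda$ in three cases. Let $B\le T/8$ be a positive integer.

**Finitely Many Arms.** Let $h_*(z)=\inf\{h_z(M',M):\Gamma_{M'}(z)=0\}$, which is at least $\Gamma_M(z)^2/2$. Applying (3) at the last rung containing $z$ shows that the total weight of $z$ is at most $1/h_*(z)$. Hence
$$\Lambda(M,c,B)\le\sum_{z:\,c(z)>0}c(z)/h_*(z).$$
This recovers the dependence on safety gaps found by Chen et al. (2022), with $L\log^2T$ in place of their $\log T$.

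In the next two examples rewards equal $1$, $\alpha=1/2$, and $c=\Gamma_M$. Risks are Bernoulli with mean $1/2$ or $1/2+\eta$. The squared Hellinger distance $h$ between these laws lies in $[\eta^2/2,\,2\eta^2]$.

**A Toxicity Threshold.** The doses are $1,\dots,T$, and those above an unknown $\vartheta\in\{0,\dots,T\}$ are unsafe. All menus are allowed. In a rung of unsafe doses, the witness of the largest dose differs from $M$ on the whole rung, so $|w_i|\le\ell_i\wedge h^{-1}$. There are at most $T/(8B)$ rungs. For $\vartheta=0$, single doses in decreasing order attain these limits up to a constant, so
$$\Lambda\asymp T\min\{\eta,\ 1/(B\eta)\}.$$
For constant $\eta$, the minimax regret is therefore $\sqrt T$ up to logarithms, despite the constant gaps. Ordinary double optimism, which has $\gamma=0$, plays every dose of a decreasing sequence and has linear risk.

**At Most One Safe Drug.** There are $m$ drugs, at most one is safe, and menus hold up to $K\le m$ of them. Suppose none is safe under $M$. The last condition in (3) says that each drug has total weight at most $1/h$. Cycling through the drugs $K$ at a time with equal weights attains the resulting upper bound up to a constant, and
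$$\Lambda\asymp\min\{\eta T,\ KT/(B\eta),\ m/\eta\}.$$
Menu size matters here, whereas it played no role for the threshold class.

## A Notation and Broad Proof Strategy

In the upper bounds, $M^*$ is the true model, $\mu=\mu_{M^*}$, and $e_t=h_{p_t}(\widehat M_t,M^*)$. For a function $g$ of actions, $g(p)$ means $\sum_zp(z)g(z)$. Note that $L\ge\lceil\log_2T\rceil+2$ and $L\ge1+\log N$.

**Proof strategy.** The fixed point gives two inequalities. No index exceeds the common level, which protects the best safe action and controls efficacy. Every action played attains that level, which supplies a witness that is being tested slowly. Random thinning assembles these witnesses into a ladder. We first record the standard tools.

**Lemma 7.** *For any strategy, there is an event $\mathcal G$ of probability at least $1-3/T$ on which:*

1. *$M^*\in V_t$ for all $t\le T$;*
2. *$\sum_{t\le T}e_t\le L/3$;*
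3. *$\sum_{s<t}h_{p_s}(M,M^*)\le L$ for all $t\le T$ and $M\in V_t$.*

*Proof.* In products, densities are evaluated at $(Y_s|A_s)$. Since $(1+1/T)^T\le e$, at all times
$$\prod_s\widehat M_s\ge(eN)^{-1}\prod_sM^*.\tag{4}$$
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

Applied to $\prod_s\widehat M_s/M^*$ with $x=T$, it gives claim 1.

The process $\prod_s\exp(e_s)(\widehat M_s/M^*)^{1/2}$ is a supermartingale, because $(1-x)\exp(x)\le1$. With (4), this gives $\sum_te_t\le\log T+\frac12\log(eN)\le L/3$, except with probability $1/T$.

For each $f$, let $a_s=\sum_zp_s(z)\int\sqrt{f(y|z)M^*(y|z)}\,dy$. Then $\prod_s\exp(1-a_s)(f/M^*)^{1/2}$ is a supermartingale. Except with probability $1/T$, none of these $N$ processes exceeds $NT$. If $M\in V_t$ and $M\le f$, then $\prod_{s<t}f/M^*\ge1/(eNT)$ by (4). Hence
$$\sum_{s<t}(1-a_s)\le\log(NT)+\tfrac12\log(eNT).$$
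Finally, $h_z(M,M^*)\le\|\sqrt f-\sqrt{M^*}\|_2^2+\|\sqrt f-\sqrt M\|_2^2$, and the last term is at most $\int(f-M)\le1/T$. So $h_{p_s}(M,M^*)\le2(1-a_s)+2/T$. Summing gives claim 3. ∎

The sums we bound are at most $T$, so the complement of $\mathcal G$ adds at most $3$ to their expectations.

**Lemma 8.** *Let $P,P'$ be the laws of the first $\tau$ rounds under $M,M'$, with the same strategy and adversary. Let $I=\sum_{t\le\tau}h_{p_t}(M,M')$ and $0<a<1$. If $I\le a$ on every path, then $\mathrm{TV}(P,P')\le\sqrt{2a}$. In general, every event $F$ satisfies*
$$P(F)\le P'(F)+\sqrt{2a}+\mathbb E_P[I]/a.$$

*Proof.* Suppose $I\le a$ always. Let $Q$ use the same adversary and draw $(A_t,Y_t)$ with density proportional to $p_t(z)\sqrt{M(y|z)M'(y|z)}$. Then
$$\int\sqrt{dP\,dP'}=\mathbb E_Q\prod_t\big(1-h_{p_t}(M,M')\big)\ge1-a,$$
which proves the first claim.

In general, stop just before the running sum would exceed $a$. The first claim applies to the stopped experiment, which determines $F\cap\{I\le a\}$. Markov's inequality bounds $P(I>a)$. ∎

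**Bounds on $d$.** Write $D(z)=|\mu_{M_z}(z)-\mu_M(z)|$, so that $D(0)=0$. With $K$ other actions,
$$D(q)^2\le K\sum_zq(z)^2D(z)^2\le2K\sum_zq(z)h_q(M_z,M).$$
For linear rewards, write $\mu_{M_z}-\mu_M=\langle\beta_z,\phi(\cdot)\rangle$ and $\Sigma=\sum_zq(z)\phi(z)\phi(z)^\top$. By Cauchy–Schwarz,
$$D(q)^2\le\sum_zq(z)\|\phi(z)\|^2_{\Sigma^+}\cdot\sum_zq(z)\|\beta_z\|_\Sigma^2\le2k\sum_zq(z)h_q(M_z,M).$$

## B Proofs for Equilibrium Sampling

The key step is the following deterministic statement.

**Lemma 9 (Thinning).** *Let $B\ge1$ and $v\in[8B/T,1]$, and let $e_t\ge0$ satisfy $\sum_{t\le T}e_t\le L$. For each $t\le T$, let $q_t$ be a weight on the non-placebo actions of a menu, with $|q_t|\le1$. Suppose every $z$ in the support of $q_t$ has $c(z)\ge a$ and is safe under a model $M_{t,z}$ with*
$$\mu_{M_{t,z}}(z)\ge v,\qquad h_{q_t}(M_{t,z},M^*)\le\frac{4vL}B+2e_t,\qquad\sum_{s<t}h_{q_s}(M_{t,z},M^*)\le L.$$
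*Then $a\sum_t|q_t|\le1152\,L\,\Lambda(M^*,c,B)$.*

We deduce the results of §3 from the lemma and then prove it.

### B.1 Proof of Theorem 1

Work on $\mathcal G$. Let $u_t=\max_zU_t(z;p_t)\ge9B/T$. Since $M^*\in V_t$,
$$\mu_t^*\le u_t+\gamma e_t.\tag{5}$$
This follows from the index of the best safe action, and is trivial if that action is the placebo.

For each $z\neq0$ in the support of $p_t$, choose $M_{t,z}\in V_t$ under which $z$ is safe and
$$\mu_{M_{t,z}}(z)-\gamma h_{p_t}(M_{t,z},\widehat M_t)\ge u_t-B/T\ge8B/T.\tag{6}$$

*Efficacy.* If the placebo is in the support, then $u_t=9B/T$ and $\Delta_t(0)\le9B/T+\gamma e_t$. For the other actions in the support, put
$$D(z)=|\mu_{M_{t,z}}(z)-\mu(z)|,\qquad H(z)=h_{p_t}(M_{t,z},M^*).$$
By (1), $h_{p_t}(M_{t,z},\widehat M_t)\ge H(z)/2-e_t$. Together with (5) and (6), this gives
$$\Delta_t(z)\le B/T+2\gamma e_t+\big(D(z)-\gamma H(z)/2\big)_+.\tag{7}$$
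Let $q$ be the restriction of $p_t$ to the actions where the last term is positive, and let $x=H(q)$. Since $q\le p_t$, inequality (2) gives $D(q)\le\sqrt{dx}$. The $p_t$-average of the last term is thus at most
$$\sqrt{dx}-\gamma x/2\le d/(2\gamma).$$
Summing over rounds and using $\gamma=B/L$,
$$\sum_t\Delta_t(p_t)\le9B+\frac{2B}3+\frac{dLT}{2B}.$$

*Cost.* Fix a history in $\mathcal G$. Actions with $c(z)\le1/T$ contribute at most $1$ to $\sum_tc(p_t)$. Sort the remaining pairs $(t,z)$ with $p_t(z)>0$ into groups on which
$$c(z)\in(a,2a],\qquad\mu_{M_{t,z}}(z)\in[v,2v).$$
Here $a$ ranges over $\frac12,\frac14,\dots$ and $v$ over $8B/T,\,16B/T,\dots$ By (6), at most $\lceil\log_2T\rceil^2$ groups are needed.

Fix a group and let $q_t$ be the restriction of $p_t$ to it. By (6), $\gamma h_{p_t}(M_{t,z},\widehat M_t)\le2v$. So (1) gives
$$h_{q_t}(M_{t,z},M^*)\le4vL/B+2e_t.$$
Lemma 7 supplies the other hypotheses of Lemma 9. The group therefore contributes at most $2a\sum_t|q_t|\le2304L\Lambda$. Add up the groups and take expectations. ∎

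### B.2 Proof of Proposition 2

Inequality (5) still holds, because $p_t(z)h_z(M^*,\widehat M_t)\le e_t$. Inequality (6) holds with the new penalty, and (7) holds with $H(z)=p_t(z)h_z(M_{t,z},M^*)$.

Since $H(z)\ge p_t(z)D(z)^2/2$, the last term in (7) is at most $1/(\gamma p_t(z))$. Its average is at most $K/\gamma$, as required.

For the cost, number the non-placebo actions of each menu from $1$ to at most $K$, and split each group according to this number. Each $q_t$ now has at most one atom, so the new penalty gives the required bound on $h_{q_t}$. Lemma 9 applies to each of the resulting groups. ∎

### B.3 Proof of Lemma 9

Let $\ell=\lceil8B/v\rceil$, so that $\ell\le T$ and $\ell\le9B/v$. Let $n=\lfloor T/\ell\rfloor\ge1$. Define
$$\theta_t=\frac18\Big(\frac1\ell+\frac{e_t}L\Big)\le\frac14,\qquad w_t=\frac{q_t}{576L\theta_t}.$$
Then $|w_t|\le\ell$. Also $4vL/B+2e_t\le288L\theta_t$, so
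$$h_{w_t}(M_{t,z},M^*)\le1/2.\tag{8}$$

Select each round $t$ independently with probability $\theta_t$. *Keep* a pair $(t,z)$ with $q_t(z)>0$ if $t$ is selected and both of the following hold:

- fewer than $n$ earlier rounds are selected;
- the sum of $h_{w_s}(M_{t,z},M^*)$ over selected $s<t$ is at most $1/2$.

For each round with a kept pair, form a rung from its kept actions, with length $\ell$ and weights $w_t$. There are at most $n$ rungs. Condition (3) follows from (8), the second requirement, and $\ell v\ge8B$. So these rungs form a ladder.

Both requirements are independent of whether $t$ is selected. Since $\sum_s\theta_s\le(T/\ell+1)/8\le3n/8$, the first fails with probability at most $3/8$. The sum in the second has mean at most $1/576$, so it fails with probability at most $1/288$. Hence $(t,z)$ is kept with probability at least $\theta_t/2$.

The expected value of the ladder is therefore at least
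$$a\sum_t\frac{\theta_t}2|w_t|=\frac a{1152L}\sum_t|q_t|,$$
and it is at most $\Lambda(M^*,c,B)$. ∎

## C Proof for Aggregation

Put $\varepsilon=1/(4KL)$ and $\theta=\varepsilon^2/(16KL)$. For each $M$, let $s_M$ be the least power of two that is at least $\mathrm{OPT}(M,\Gamma_M,B)+1$. It takes at most $L$ values. Choose $\pi_M\in\mathfrak A(B)$ whose expected risk under $M$ is at most $s_M$ against every adversary.

*Construction.* A *replica* of $M$ is a run of $\pi_M$ on a subsequence of the menus, with synthetic observations drawn from $M$. The learner tracks the law of each replica's history and never samples it. These laws are thus functions of the real history.

In round $t$, let $W_t$ consist of the models in $V_t$ with the smallest $s_M$. If $V_t$ is empty, play arbitrarily. Consider a uniformly chosen $M\in W_t$ and a replica history drawn from its current law. Let $q$ be the resulting random *proposal*, that is, the law that $\pi_M$ would use on $X_t$.

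Start with caps $b(z)=1$ on $X_t$. As long as some $z$ satisfies
$$b(z)>1/T\quad\text{and}\quad\Pr\big(q\le b,\ q(z)>b(z)/2\big)<2\varepsilon,$$
halve $b(z)$. Here $q\le b$ is meant coordinatewise. Call the result $b_t$.

There are at most $KL$ halvings, and each reduces $\Pr(q\le b)$ by less than $2\varepsilon$. So some proposal lies below $b_t$, and $1\le|b_t|\le K$. Play $p_t=b_t/|b_t|$.

Say that a replica of $M$ is *accepted* if $M\in W_t$ and its proposal satisfies $q\le b_t$. With probability $\theta$, an accepted replica plays one synthetic round on $X_t$. Otherwise the replica is unchanged.

Accepted proposals satisfy $q\le Kp_t$. Moreover, when the halving stops, every event $F$ of probability at least $1-\varepsilon$ satisfies
$$p_t(z)\le b_t(z)\le\frac1T+\frac2\varepsilon\,\mathbb E\big[q(z)\mathbf 1\{q\le b_t\}\mathbf 1_F\big].\tag{9}$$

*One replica.* Fix a real history in $\mathcal G$. This fixes every $X_t$, $W_t$ and $b_t$. Follow a replica of $M$, with proposals $q_t$ and acceptance indicators $\sigma_t$.

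Its proposal is determined by its own history and the menu. The replica is therefore a run of $\pi_M$ against a valid randomised adversary, which we pad to $T$ rounds with arbitrary menus. By Lemma 7, on every path,
$$\sum_t\sigma_th_{q_t}(M,M^*)\le K\sum_{t:\,M\in V_t}h_{p_t}(M,M^*)\le K(L+1)\le2KL.\tag{10}$$

Compare the replica with the same process fed observations from $M^*$. Regard a skipped round as an action that carries no information. By (10) and Lemma 8, the two processes are within $\sqrt{4\theta KL}=\varepsilon/2$ in total variation.

Let $D_M=\sum_t\sigma_t\Delta_t(q_t)$, where $\Delta_t$ refers to $M^*$. With observations from $M^*$, we have $\theta\,\mathbb ED_M\le B$, because $\pi_M\in\mathfrak A(B)$. By Markov's inequality and the comparison, the event
$$F_M=\{D_M\le2B/(\theta\varepsilon)\}$$
has probability at least $1-\varepsilon$ for the replica itself.

For the risk, use $\Gamma_{M^*}(z)\le\Gamma_M(z)+\sqrt{2h_z(M,M^*)}$. The choice of $\pi_M$, (10) and Cauchy–Schwarz give, for the replica,
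$$\mathbb E\sum_t\sigma_t\Gamma_{M^*}(q_t)\le s_M/\theta+2\sqrt{KLT}.\tag{11}$$
If $M$ lies in some $W_t$, then $s_M\le s_{M^*}$, since $M^*\in V_t$.

*Summing over replicas.* For such $M$, let $m_M$ be the least size of a set $W_t$ containing it. Among these models with a common value of $s_M$, the $k$th last to leave $W_t$ has $m_M\ge k$. Hence
$$\sum_M1/m_M\le L(1+\log N)\le L^2.$$
Apply (9), taking for $F$ the event that the chosen replica satisfies its $F_M$. This gives
$$\sum_t\Delta_t(p_t)\le K+\frac2\varepsilon\sum_M\frac{\mathbb E[D_M\mathbf 1_{F_M}]}{m_M}\le K+\frac{4L^2B}{\theta\varepsilon^2}=K+2^{14}K^5L^7B.$$
In the same way, (9) and (11) give
$$\sum_t\Gamma_{M^*}(p_t)\le K+8KL^3\big(256K^3L^3s_{M^*}+2\sqrt{KLT}\big).$$
Since $s_{M^*}\le2\,\mathrm{OPT}(M^*,\Gamma_{M^*},B)+2$, taking expectations proves Theorem 3. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4

Let $M_{i,z}$ be the witnesses and let $c_i=\min_{Z_i}c$. A strategy might refute many witnesses by overplaying one informative action, so we first remove such actions.

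*Pruning.* For $z'\in Z_j$, define
$$\lambda_j(z')=\sum_{i\ge j}\sum_{z\in Z_i}c_iw_i(z)\,h_{z'}(M_{i,z},M).$$
Exchanging sums and using (3) gives $\sum_{j,z'}w_j(z')\lambda_j(z')\le W$. Let $Z_j'=\{z'\in Z_j:\lambda_j(z')\le2c_j\}$. The removed pairs carry at most $W/2$ of the value, so
$$\sum_i\sum_{z\in Z_i'}c_iw_i(z)\ge W/2.\tag{12}$$
Offer $Z_i'\cup\{0\}$ for $\ell_i$ rounds, for $i=1,2,\dots$, and then offer only the placebo.

*One block.* Fix a strategy in $\mathfrak A(B)$. Let $n_i(z)$ be its expected number of plays of $z$ in block $i$ under $M$, and let $n_i=\sum_{z\in Z_i'}n_i(z)$. Let $F_i$ be the event that the placebo is played in at least half of block $i$. By Markov's inequality, $P_M(F_i)\ge1-2n_i/\ell_i$.

Take $z\in Z_i'$. Under $M_{i,z}$, the event $F_i$ forces $\mathcal E_T\ge4B$, so it has probability at most $1/4$. Apply Lemma 8 up to the end of block $i$, with $a=1/32$. The placebo carries no information, so after rearranging,
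$$1\le\frac{4n_i}{\ell_i}+64\sum_{j\le i}\sum_{z'\in Z_j'}n_j(z')\,h_{z'}(M_{i,z},M).$$

*Summing.* Multiply by $c_iw_i(z)$ and sum over $i$ and $z\in Z_i'$. By (12), $|w_i|\le\ell_i$ and the definition of $Z_j'$,
$$\frac W2\le4\sum_ic_in_i+64\sum_j\sum_{z'\in Z_j'}n_j(z')\lambda_j(z')\le132\sum_ic_in_i\le132\,\mathbb E_M\mathcal C_T.\qquad∎$$

### D.2 Proof of Theorem 5

For $B\ge B_0$, the efficacy bound of Theorem 1 is at most $14B$. Its cost bound and Theorem 4 give (a).

The upper bound in (b) follows from Theorem 1 and $\mathcal R_T\le\mathcal E_T+\mathcal S_T$. For the lower bound, take a strategy with worst-case expected regret $R$, and let $B=B_0\vee R$. The strategy lies in $\mathfrak A(B)$ and has expected risk at most $R$. By Theorem 4, $\Lambda(M,\Gamma_M,B)\le264R$ for every $M$. Hence $\rho_T\le B_0+265R$. ∎

### D.3 Proof of Proposition 6

(a) The non-placebo actions are the pairs $(g,i)\in[G]\times[n]$, each with reward $1$. A menu holds at most one of them. Models are indexed by $\vartheta\in\{0,\dots,n\}^G$. The risk of $(g,i)$ is deterministically $0$ if $\vartheta_g=i$ and $1$ otherwise, and $\alpha=0$.

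Here is a strategy tailored to $M$. Play the offered action if it is safe under $M$, and otherwise play it with probability $1/B$. After an observation that contradicts $M$, play every offered action.

Under $M$, its expected cost is at most $T/B$. Under another model, it loses reward only when offered a safe action that $M$ calls unsafe. Each such round triggers the switch with probability $1/B$, so the strategy lies in $\mathfrak A(B)$.

Now take any strategy in $\mathfrak A(G\ell/4)$, and offer each action for $\ell$ rounds. Draw the $\vartheta_g$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $[n]$.

Let $r_{g,i}$ be the probability that $(g,i)$ is ever played, given $\vartheta_g=0$. This probability is the same given $\vartheta_g=i$, because the two experiments agree until that action is played. Let $r$ be the average of the $r_{g,i}$.

The expected efficacy regret is at least $G\ell(1-r)/2$, so $r\ge1/2$. The expected cost is at least $Gnr/2\ge Gn/4$.

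(b) Arms $1$ and $2$ have reward $1$, and $\alpha=1/2$. Under $M_i$, arm $i$ has Bernoulli risk of mean $1/2$. The other arm has mean $1/2+\eta$, where $\eta=1/(4\sqrt T)$. Always playing arm $i$ has no efficacy regret under either model and no risk under $M_i$.

Take a strategy in $\mathfrak A(T/4)$, and let $N_i$ count its plays of arm $i$. Then $\mathbb E_1[N_1+N_2]\ge3T/4$. Each round has squared Hellinger distance at most $2\eta^2=1/(8T)$, so Lemma 8 gives $\mathbb E_2N_1\ge\mathbb E_1N_1-T/2$. The two expected risks therefore sum to
$$\eta\,(\mathbb E_1N_2+\mathbb E_2N_1)\ge\eta T/4=\sqrt T/16,$$
and one of them is at least $\sqrt T/32$. ∎
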